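\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{claim}{Claim}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{condition}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bc}{\mathbf c}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}

\title{A necessary and sufficient condition for the Tracy-Widom limit\\ of elliptical sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

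\begin{abstract}
Consider the sample covariance matrix of $N$ independent copies of an $M$-variate elliptical vector, where $M\asymp N$ and the population matrix has a regular right edge. We determine all laws of the radius for which the largest eigenvalue, centered and scaled as for normal data, has the Tracy-Widom limit. The law may depend on $N$ in any way, and no moment, support or concentration assumption is made. In terms of the normalized squared radii $w_i$ and an explicit threshold $w_*>1$, the limit holds if and only if $\PP(\max_iw_i<w_*)\to1$ and $N^{-1/3}\sum_i(w_i-1)/(w_*-w_i)\to0$ in probability. We also determine all laws for which the rescaled largest eigenvalue is tight.
\end{abstract}

\section{Introduction}

Let $\mathbf x_1,\dots,\mathbf x_N$ be a sample of random vectors in $\R^M$, scaled by $N^{-1/2}$. Let $X$ be the matrix with these columns, and let $\lambda_1$ be the largest eigenvalue of $\mathcal W=XX^*$. Suppose that $M$ and $N$ grow proportionally. For centered normal data with a regular population covariance $\Sigma$, there are explicit numbers $\lambda_+$ and $\gamma$ such that
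\begin{equation}\label{eq:TW}
\hl:=\gamma N^{2/3}(\lambda_1-\lambda_+)\ \Rightarrow\ F_1,
\end{equation}
where $F_1$ is the type-1 Tracy-Widom law \cite{Johnstone,KY,LS}. Tests for signals and factors are calibrated by \eqref{eq:TW}, so one wants to know for which other data it holds. For data built from i.i.d.\ entries, Ding and Yang \cite{DY} found the exact tail condition, following the work of Lee and Yin \cite{LY} on Wigner matrices.

This article answers the question for elliptical data
\begin{equation}\label{eq:model}
\mathbf x_i=\xi_i\Sigma^{1/2}\mathbf u_i ,
\end{equation}
where $\mathbf u_i$ is uniform on the unit sphere and the radius $\xi_i\ge0$ is independent of $\mathbf u_i$. Put $w_i=N\xi_i^2/M$. Wen, Xie, Yu and Zhou \cite{WXYZ} proved \eqref{eq:TW} when $\E w_1=1$ and
\begin{equation}\label{eq:old}
s^2\,\PP\big(\sqrt M\,|w_1-1|\ge s\big)\to0\qquad\text{as }s,N\to\infty .
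\end{equation}
(Their condition is displayed as an iterated limit, but they stipulate and use that $s$ may grow with $N$.) Our main result replaces this hypothesis by one that is necessary as well as sufficient.

\begin{claim}
Let $\Sigma$ be as in \cite{WXYZ}, and let the radii be i.i.d.\ with an arbitrary law depending on $N$. There is an explicit $w_*>1$ such that \eqref{eq:TW} holds if and only if
\[
\PP\big(\max_iw_i<w_*\big)\to1\qquad\text{and}\qquad \frac1{N^{1/3}}\sum_{i=1}^N\frac{w_i-1}{w_*-w_i}\to0\ \text{ in probability}.
\]
\end{claim}

Several related results have appeared since \cite{WXYZ}. Ding and Xie \cite{DX} treat bounded radii with a regular edge and obtain the Tracy-Widom law around a random center. Ding, Xie, Yu and Zhou \cite{DXYZ} find Fr\'echet, Gumbel, Weibull and Gaussian limits for particular classes of radius laws. Chen and Lyu \cite{CL} and Ma, Fan and Misiakiewicz \cite{MFM} prove \eqref{eq:TW} under concentration of quadratic forms, which for \eqref{eq:model} requires $|w_i-1|\le N^{-1/2+o(1)}$ with high probability. The closest work is that of Ma, Yu and Zhou \cite{MYZ}. For \eqref{eq:model} they assume $\E w_1=1$ and $|w_i-1|\le N^{-\alpha}$ with high probability, for some $\alpha>0$. Within this class they show that \eqref{eq:TW} holds exactly when $\Var w_1=o(N^{-2/3})$, and that a Gaussian component appears when $\Var w_1\asymp N^{-1/3}$. The papers \cite{CL,MFM,MYZ} also cover data that are not elliptical, and \cite{MFM,MYZ} treat several eigenvalues jointly. We do neither.

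The contributions of this paper are the following. First, all the sufficient conditions for \eqref{eq:TW} just listed force $\max_i|w_i-1|\to0$ in probability. We show that this is not needed: polynomially many $w_i$ may stay away from $1$, and some may approach $w_*$ to any distance much larger than $N^{-1/3}$. Second, we prove necessity among all radius laws, with nothing assumed in advance. Third, we characterize the tightness of $\hl$. As a tool, we prove a Tracy-Widom law for given radii that needs no edge regularity. No local law is used. The only inputs from random matrix theory are the limit theorem for white Wishart matrices and the tails of $F_1$.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} states the results and outlines the argument, and Section~\ref{sec:pre} collects elementary lemmas, which are proved in the Appendix. Sections~\ref{sec:res} to~\ref{sec:univ} contain the proofs of the theorems.

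\section{Notation and basic conditions}\label{sec:not}

All matrices are real. For a symmetric matrix $B$ and a number $x$, we write $B+x$ for $B+xI$, and $B>0$ means that $B$ is positive definite. In that case $T_k(B):=\Tr B^{-k}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|a\|_p$ is the $\ell^p$ norm of a vector. The letter $C$ denotes positive constants. We write $Y=O_*(a)$ if $\E|Y|^p\le C_pa^p$ for every $p\ge1$.

A vector is called \emph{spherical} if it is uniform on the sphere of radius $\sqrt M$ in $\R^M$, and \emph{Gaussian} if it is $N(0,I)$. With $g_i=\sqrt M\mathbf u_i$,
\[
\mathcal W=\frac1N\sum_{i=1}^Nw_i\,\Sigma^{1/2}g_ig_i^*\Sigma^{1/2},
\]
where the $g_i$ are independent spherical vectors, independent of the \emph{weights} $w_i\ge0$. Let $\sigma_1\ge\dots\ge\sigma_M>0$ be the eigenvalues of $\Sigma$. Define $\bc\in(0,1/\sigma_1)$, $\lambda_+$ and $\gamma$ by
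\begin{gather*}
\frac1N\sum_{j=1}^M\Big(\frac{\bc\sigma_j}{1-\bc\sigma_j}\Big)^2=1,\qquad
\lambda_+=\frac1\bc+\frac1N\sum_{j=1}^M\frac{\sigma_j}{1-\bc\sigma_j},\\
\frac1{\gamma^3}=\frac1{\bc^3}\Big(1+\frac1N\sum_{j=1}^M\Big(\frac{\bc\sigma_j}{1-\bc\sigma_j}\Big)^3\Big).
\end{gather*}

\begin{condition}\label{c:Sigma}
$M\asymp N$, $\liminf\sigma_M>0$, $\limsup\sigma_1<\infty$ and $\limsup\bc\sigma_1<1$.
\end{condition}

\begin{condition}\label{c:iid}
For each $N$, the weights $w_1,\dots,w_N$ are i.i.d.\ with values in $[0,\infty)$.
\end{condition}

Condition~\ref{c:Sigma} is implied by the assumptions of \cite{WXYZ}. Set
\[
h_*=\bc\lambda_+,\qquad w_*=\frac{h_*}{h_*-1},\qquad s_*=\frac1{w_*},\qquad \Lambda_*=\frac{\bc h_*}{\gamma}N^{1/3}.
\]
For $\Sigma=I$ one finds $w_*=1+\sqrt{N/M}$, which is the threshold of \cite{BBP} for the transposed matrix. Define
\[
\psi(w)=\frac{w-1}{w_*-w}\quad(w<w_*),\qquad \psi(w)=+\infty\quad(w\ge w_*),\qquad \psi_N=\psi\wedge N^{1/3}.
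\]
Note that $\psi\ge-1$. For $sw<1$ put $h_s(w)=w/(1-sw)$. Then
\begin{equation}\label{eq:hpsi}
h_{s_*}(w)=h_*\big(1+w_*\psi(w)\big),\qquad 1+s_*h_*=h_* .
\end{equation}
We write $\hat h(w)=h_*(1+w_*\psi_N(w))$ for the corresponding truncation of $h_{s_*}$.

The proofs are phrased in terms of the following object.

\begin{defn}\label{d:system}
A \emph{system} consists of a deterministic $M\times M$ matrix $A_0>0$, finitely many numbers $\tau_i\ge0$, and independent vectors $g_i$ that are either all spherical or all Gaussian. Put $q_k=T_k(A_0)$, $s=q_1$, $p_k=\sum_i\tau_i^k$ and
\[
\Xi_i=\tau_iI-\frac{\tau_i}{1+s\tau_i}g_ig_i^*,\qquad A=A_0+\sum_i\Xi_i,\qquad
t=\frac1{q_2}-p_2,\qquad \Lambda=\Big(\frac{q_3}{q_2^3}+p_3\Big)^{1/3}.
\]
A sequence of systems is \emph{critical} if
\[
t=o(\Lambda^2),\qquad \max_i\tau_i=o(\Lambda),\qquad \|A_0^{-1}\|/q_2=o(\Lambda).
\]
\end{defn}

The coefficient of $g_ig_i^*$ in $\Xi_i$ is $-w$ precisely when $\tau_i=h_s(w)$. Multiplying $A_0$ and all $\tau_i$ by $r>0$ multiplies $A$ and $\Lambda$ by $r$, and $t$ by $r^2$. So we may normalize $\Lambda=1$ whenever convenient.

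\section{Main results}\label{sec:main}

\subsection{Tracy-Widom law for given radii}

Let the weights be deterministic and not all zero. For $0<c<1/\sigma_1$ and $0<s<1/\max_iw_i$, define vectors $a\in\R^M$ and $b\in\R^N$ by
\[
a_j=\frac{c\sigma_j}{1-c\sigma_j},\qquad b_i=\frac{sw_i}{1-sw_i}.
\]
By Lemma~\ref{l:cs}, exactly one pair $(c,s)$ satisfies $\|a\|_1=\|b\|_1=\|a\|_2\|b\|_2$. For this pair, set
\[
L=\frac{\|a\|_1}{Ncs},\qquad \vartheta=\Big(\frac{\|a\|_3^3}{\|a\|_2^3}+\frac{\|b\|_3^3}{\|b\|_2^3}\Big)^{1/3},\qquad \Delta=\frac{L\vartheta}{\|a\|_2+\|b\|_2}.
\]

\begin{thm}\label{t:given}
Let $M=M(N)$, $\Sigma>0$ and the deterministic weights be arbitrary. If
\begin{equation}\label{eq:lind}
\frac{\|a\|_\infty}{\|a\|_2}+\frac{\|b\|_\infty}{\|b\|_2}=o(\vartheta),
\end{equation}
then $(\lambda_1-L)/\Delta\Rightarrow F_1$.
\end{thm}

\begin{rem}
For $w_i\equiv1$ we have $L=\lambda_+$ and $\Delta=N^{-2/3}/\gamma$. H\"older's inequality gives $\vartheta^3\ge M^{-1/2}+N^{-1/2}$. At a regular edge, which is the setting of \cite{DX} and, for independent entries, of \cite{DY2}, the left side of \eqref{eq:lind} is $O(N^{-1/2})$. Here $o(N^{-1/6})$ is always enough. The theorem applies to random radii, independent or not, by conditioning on them.
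\end{rem}

\subsection{Tightness}

\begin{thm}\label{t:tight}
Under Conditions~\ref{c:Sigma} and~\ref{c:iid}, the sequence $\hl$ is tight if and only if
\begin{equation}\label{eq:O}
\E\psi_N(w_1)=O(N^{-2/3}),\qquad \E\psi_N(w_1)^2=O(N^{-1/3})
\end{equation}
and
\begin{equation}\label{eq:super}
\lim_{y\to\infty}\limsup_{N\to\infty}N\,\PP(w_1\ge w_*+yN^{-1/3})=0 .
\end{equation}
\end{thm}

\subsection{Edge universality}

The main theorem of the paper is the following.

\begin{thm}\label{t:main}
Under Conditions~\ref{c:Sigma} and~\ref{c:iid}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\gamma N^{2/3}(\lambda_1-\lambda_+)\Rightarrow F_1$.
\item[(ii)] $N^{-1/3}\sum_{i=1}^N\psi(w_i)\to0$ in probability.
\item[(iii)] $\E\psi_N(w_1)=o(N^{-2/3})$ and $\E\psi_N(w_1)^2=o(N^{-1/3})$.
\end{itemize}
\end{thm}

When the weights are normalized in mean, a single condition remains.

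\begin{cor}\label{cor:main}
Suppose in addition that $\E(w_1\wedge w_*)=1+o(N^{-2/3})$. Then \eqref{eq:TW} holds if and only if
\begin{equation}\label{eq:single}
N^{2/3}\,\E\frac{(w_1-1)^2\wedge1}{(w_*-w_1)\vee N^{-1/3}}\to0 .
\end{equation}
\end{cor}

\begin{rem}
The corollary contains the theorem of \cite{WXYZ}. Indeed, under \eqref{eq:old} we have $\E(w_1-w_*)_+=o(1/N)$. The event $\{w_1\le(1+w_*)/2\}$ contributes $O(N^{-1}\log N)$ to the expectation in \eqref{eq:single}, and its complement contributes $N^{1/3}o(1/N)$.
\end{rem}

\begin{rem}
Let $0<\alpha\le1$ and $\beta>0$. Suppose $w_1=w_*-N^{-\beta}$ with probability $N^{-\alpha}$, and $w_1=1$ otherwise. By (iii), the limit \eqref{eq:TW} holds if and only if $\alpha>2/3+\beta$. None of these laws satisfies the hypotheses of \cite{CL,MFM,MYZ,WXYZ}.
\end{rem}

\begin{rem}
Since $\lambda_1$ is homogeneous in the weights, every other deterministic centering $E_N>0$ is covered too. Namely, $\gamma\lambda_+N^{2/3}(\lambda_1/E_N-1)\Rightarrow F_1$ if and only if the weights $\lambda_+w_i/E_N$ satisfy (iii).
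\end{rem}

\subsection{Sketch of the proof}

The event $\{\lambda_1<E\}$ says that $NE\Sigma^{-1}-\sum_iw_ig_ig_i^*>0$. Up to a scalar shift, this matrix is the matrix $A$ of a system. We add the terms $\Xi_i$ one at a time and follow $T_1,T_2,T_3$. Suitably normalized, these three traces are nearly martingales. This locates $\lmin(A)$ on the scale $\Lambda$, for arbitrary weights and with absolute constants (Proposition~\ref{p:res}). Adding rank-one terms while moving a barrier is the method of \cite{BSS,SV,CT}. Following a resolvent along a characteristic up to a stopping time is familiar from \cite{AH,vSW}, and a flow that resamples whole columns is used in \cite{MYZ}. What we need in addition is an estimate that loses no logarithm.

Next we show that smooth functions of the traces depend on the $\tau_i$ only through $p_2$ and $p_3$, up to an error $O(p_4)$. Applying this to the columns and then to the rows leads to a white Wishart matrix and proves Theorem~\ref{t:given}. Comparisons that deform the population while tracking the edge go back to \cite{LS,FJ}.

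Necessity has three steps. Proposition~\ref{p:res} and the Berry-Esseen theorem show that tightness forces \eqref{eq:O}. A weight within $O(N^{-1/3})$ of $w_*$, which is the critical window of \cite{BBP,BV}, would then give $\hl$ a right tail heavier than that of $F_1$. Once such weights are excluded, every limit is $F_1$ convolved with a normal law, and this normal law must be the point mass at $0$.

\section{Preliminary results}\label{sec:pre}

The first four lemmas are proved in Appendix~\ref{app}. The last one lists the published results that we use.

\begin{lem}\label{l:quad}
Let $g$ be spherical or Gaussian, and put $\zeta(B)=g^*Bg-\Tr B$ for symmetric $B$. Then $\E\zeta(B)=0$ and $\zeta(B)=O_*(\|B\|_F)$, with absolute constants. Moreover,
\[
\E\zeta(B_1)\zeta(B_2)=c_2\Tr B_1^\circ B_2^\circ,\qquad
\E\zeta(B_1)\zeta(B_2)\zeta(B_3)=c_3\Tr B_1^\circ B_2^\circ B_3^\circ .
\]
Here $B^\circ=B$ in the Gaussian case, $B^\circ=B-M^{-1}\Tr B$ in the spherical case, and $c_2,c_3\in(0,8]$ depend only on the law of $g$.
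\end{lem}

\begin{lem}\label{l:step}
Let $B>0$, $s>0$, $\tau\ge0$ and $\Xi=\tau I-\frac\tau{1+s\tau}gg^*$. Put $y_j=g^*(B+\tau)^{-j}g$ and $\bar y_j=T_j(B+\tau)$. Suppose $\tau(y_1-s)<1$, and put $\rho=(1-\tau(y_1-s))^{-1}$. Then $B+\Xi>0$ and
\begin{equation}\label{eq:step}
T_j(B+\Xi)=\bar y_j+j\tau\rho y_{j+1}+\sum_{l=2}^j(\tau\rho)^lP_{j,l}(y_2,\dots,y_j),
\end{equation}
where $P_{j,l}$ is a universal homogeneous polynomial of degree $l$. In particular $P_{2,2}=y_2^2$, $P_{3,2}=3y_2y_3$ and $P_{3,3}=y_2^3$.
\end{lem}

\begin{lem}\label{l:cs}
The pair $(c,s)$ used in Theorem~\ref{t:given} exists and is unique.
\end{lem}

For $s>0$, let $\omega(s)$ be the unique real number such that
\[
A_0(s):=N\lambda_+\Sigma^{-1}-\omega(s)>0\qquad\text{and}\qquad T_1(A_0(s))=s .
\]

\begin{lem}\label{l:omega}
Assume Condition~\ref{c:Sigma}. Then $\bc$, $\lambda_+$, $\gamma$, $w_*$ and $w_*-1$ are of order one. With $q_k=T_k(A_0(s))$, we have $\omega'=1/q_2$, $\omega''=-2q_3/q_2^3$ and $\omega(s)\le CN-M/s$. Also
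\begin{equation}\label{eq:star}
\omega(s_*)=Nh_*,\qquad \omega'(s_*)=Nh_*^2,\qquad Nh_*^3-\tfrac12\omega''(s_*)=\Lambda_*^3 .
\end{equation}
There is a constant $\delta>0$ such that, uniformly for $0<s\le s_*+\delta$, all eigenvalues of $A_0(s)$ are of order $N/s$, and
\[
\omega'(s)\asymp N/s^2,\qquad -\omega''(s)\asymp N/s^3,\qquad |\omega'''(s)|\le CN/s^4 .
\]
\end{lem}

\begin{lem}\label{l:cited}
\begin{itemize}
\item[(a)] {\rm(\cite{Johnstone,EK}; \cite[Theorem 1.4]{RRV})} If $Z$ is an $m\times n$ matrix of independent $N(0,1)$ entries and $m\wedge n\to\infty$, then
\[
\frac{\|Z\|^2-(\sqrt m+\sqrt n)^2}{(\sqrt m+\sqrt n)(m^{-1/2}+n^{-1/2})^{1/3}}\Rightarrow F_1 .
\]
\item[(b)] {\rm(\cite[Theorem 1.3]{RRV})} The continuous distribution function $F_1$ satisfies $\log(1-F_1(x))\sim-\frac23x^{3/2}$ and $\log F_1(-x)\sim-\frac1{24}x^3$ as $x\to\infty$.
\item[(c)] {\rm(Degenerate convergence criterion \cite{GK})} For each $N$, let $Y_1,\dots,Y_N$ be i.i.d.\ real random variables. Then $\sum_iY_i\to0$ in probability if and only if $N\PP(|Y_1|>\eta)\to0$ for every $\eta>0$ and $N\E[Y_1^k;|Y_1|\le1]\to0$ for $k=1,2$.
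\end{itemize}
\end{lem}

\section{Proof of the resolvent bound}\label{sec:res}

\begin{prop}\label{p:res}
There is an absolute constant $C_0$ with the following property. For every system with $t>0$, with probability at least $1-C_0\Lambda/\sqrt t$,
\[
0<\lmin(A)\le\frac{4t^2}{\Lambda^3},\qquad |T_1(A)-s|\le\frac\Lambda t,\qquad T_2(A)\le\frac2t .
\]
\end{prop}

\begin{proof}
Normalize $\Lambda=1$, so that $\tau_i\le1$. Taking $C_0\ge2$, we may assume $t\ge4$. Let $n$ be the number of vectors, and define
\[
A_k=A_0+\sum_{i\le k}\Xi_i,\qquad t_k=\frac1{q_2}-\sum_{i\le k}\tau_i^2\ge t,\qquad \ell_k=\frac{q_3}{q_2^3}+\sum_{i\le k}\tau_i^3\le1 .
\]
When $A_k>0$, put
\[
V_k=\Big(t_k\big(T_1(A_k)-s\big),\ \ t_k^2T_2(A_k)-t_k,\ \ t_k^3T_3(A_k)-\ell_k\Big).
\]
Then $V_0=0$. The errors will be measured by $\eps_k=\tau_k^2t_{k-1}^{-3/2}+\tau_k^3t_{k-1}^{-1/2}$, which satisfy
\begin{equation}\label{eq:sumeps}
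\sum_k\eps_k\le\int_t^\infty r^{-3/2}\,dr+t^{-1/2}=3t^{-1/2}.
\end{equation}

Condition on $g_1,\dots,g_{k-1}$, and suppose that $A_{k-1}>0$ and $\|V_{k-1}\|_\infty\le1/2$. Write $\tau=\tau_k$, $r=t_{k-1}$, $r'=r-\tau^2$, $T_j=T_j(A_{k-1})$ and $e=T_1-s$. Let $Y$ be the second coordinate of $V_{k-1}$. Then
\[
|e|\le r^{-1},\qquad T_2=r^{-1}+Yr^{-2},\qquad T_3\le2r^{-3}.
\]
The last bound gives $\|A_{k-1}^{-1}\|\le2/r$, and so $T_j=O(r^{-j})$ for each $j\ge3$.

Use the notation of Lemma~\ref{l:step} with $B=A_{k-1}$ and $g=g_k$, and put $\zeta_j=y_j-\bar y_j$. By Lemma~\ref{l:quad}, the $\zeta_j$ are centered, $\zeta_1=O_*(r^{-1/2})$, and $\zeta_j=O_*(r^{-j})$ for $j\ge2$. Taylor's formula gives
\[
\bar y_j=T_j+O(\tau T_{j+1}),\qquad \bar y_j=T_j-j\tau\bar y_{j+1}+O(\tau^2r^{-j-2}).
\]
In particular $y_1-s=e+\zeta_1+O(\tau/r)=O_*(r^{-1/2})$. Hence the event $\mathcal B_k=\{\tau|y_1-s|>1/2\}$ has conditional probability $O(\tau^4r^{-2})=O(\eps_k)$. Off $\mathcal B_k$, Lemma~\ref{l:step} applies and $A_k>0$. On $\mathcal B_k$ we set $\rho=1$. With this convention,
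\[
\rho=1+\tau(e+\zeta_1)+O_*(\tau^2/r),\qquad r'\rho y_2=1+Y/r+r\zeta_2+O_*(\tau r^{-1/2}).
\]
Off $\mathcal B_k$, formula \eqref{eq:step} becomes
\begin{align*}
T_1(A_k)&=T_1+\tau\zeta_2+\tau(\rho-1)y_2+O(\tau^2r^{-3}),\\
T_2(A_k)&=T_2+2\tau\zeta_3+\tau^2\rho^2y_2^2+O_*(\tau^2r^{-7/2}),\\
T_3(A_k)&=T_3+3\tau\zeta_4+3\tau^2\rho^2y_2y_3+\tau^3\rho^3y_2^3+O_*(\tau^2r^{-9/2}).
\end{align*}
We multiply these lines by $r'$, $r'^2$ and $r'^3$. Note that $r'y_2=1+O_*(1/r)$. Writing $\approx$ for equality up to $O_*(\eps_k)$, we have
\begin{align*}
r'e&=re-\tau^2e, & r'\tau(\rho-1)y_2&\approx\tau^2e+\tau^2\zeta_1,\\
r'^2T_2-r'&\approx Y-\tau^2-2\tau^2Y/r, & \tau^2(r'\rho y_2)^2&\approx\tau^2+2\tau^2Y/r+2\tau^2r\zeta_2,\\
r'^3T_3&\approx r^3T_3-3\tau^2r^2T_3, & 3\tau^2r'^3\rho^2y_2y_3&\approx3\tau^2r^2T_3+3\tau^2r^2\zeta_3,
\end{align*}
and $\tau^3(r'\rho y_2)^3\approx\tau^3=\ell_k-\ell_{k-1}$. The drift terms cancel in each row. Therefore, off $\mathcal B_k$,
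\[
V_k-V_{k-1}=\big(\tau r'\zeta_2+\tau^2\zeta_1,\ \ 2\tau r'^2\zeta_3+2\tau^2r\zeta_2,\ \ 3\tau r'^3\zeta_4+3\tau^2r^2\zeta_3\big)+O_*(\eps_k).
\]
The displayed vector is conditionally centered, with conditional second moment $O(\tau^2r^{-2}+\tau^4r^{-1})=O(\eps_k)$.

Let $\nu$ be the first $k$ at which $\mathcal B_k$ occurs or $\|V_k\|_\infty>1/2$. By \eqref{eq:sumeps}, the probability of stopping for the first reason is $O(t^{-1/2})$. Otherwise $V_{\nu\wedge n}$ equals a stopped martingale with second moment $O(t^{-1/2})$, plus a remainder with first absolute moment $O(t^{-1/2})$. Markov's inequality gives $\PP(\nu\le n)\le C_0t^{-1/2}$.

On $\{\nu>n\}$ we have $A>0$, $|T_1(A)-s|\le1/t$ and $T_2(A)\le2/t$. Since $\ell_n=1$, we also have $T_3(A)\ge1/(2t^3)$. Thus $\lmin(A)\le T_2(A)/T_3(A)\le4t^2$.
\end{proof}

\section{Proof of Theorem~\ref{t:given}}\label{sec:given}

\subsection{Comparison of two systems}

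Given $M$ and $s>0$, let $\mathcal K_R=\{B>0:|T_1(B)-s|\le R,\ T_2(B)\le R\}$. A \emph{test function} on symmetric $M\times M$ matrices is a function
\[
f(B)=\Psi\big(T_1(B)-s,T_2(B),\dots,T_k(B)\big)\ \text{ if }B>0,\qquad f(B)=0\ \text{ otherwise},
\]
where $k\ge2$ and $\Psi$ is smooth and supported in $[-R,R]^k$ for some $R\ge1$. A family of test functions, in which $M$ and $s$ may vary, is \emph{bounded} if $k$, $R$ and the derivatives of $\Psi$ of each order are uniformly bounded.

\begin{lem}\label{l:expand}
Let $f$ range over a bounded family, and let $g$ be spherical or Gaussian. There are test functions $f_2,f_3$ in another bounded family, and constants $\tau_0,C>0$ depending only on the first family, such that the following holds. For every symmetric $B$ and $0\le\tau\le\tau_0$, with $\Xi=\tau I-\frac\tau{1+s\tau}gg^*$,
\[
\big|\E f(B+\Xi)-f(B)-\tau^2f_2(B)-\tau^3f_3(B)\big|\le C\tau^4 .
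\]
\end{lem}

\begin{proof}
Take $\tau_0=R^{-1/2}/2$. Suppose that $B+\Xi\in\mathcal K_R$ for some value of $g$. Then $B+\tau\ge B+\Xi\ge R^{-1/2}\ge2\tau$. Hence $B\ge(B+\Xi)/2>0$, $T_2(B)\le4R$, and $0\le T_1(B)-T_1(B+\tau)\le2R^{1/2}$. The matrix $(B+\Xi)^{-1}-(B+\tau)^{-1}$ is positive semidefinite, has rank at most one, and has norm at most $R^{1/2}$. It follows that $B\in\mathcal K_{4R}$. The functions $f_2,f_3$ constructed below vanish off $\mathcal K_R$, so for $B\notin\mathcal K_{4R}$ all terms in the claim are zero. If $\mathcal K_{4R}$ is empty, take $f_2=f_3=0$.

Now let $B\in\mathcal K_{4R}$. Write $T_j=T_j(B)$, $e=T_1-s$ and $\zeta_j=\zeta(B^{-j})$. Then $e,T_2,T_3,\dots$ are $O(1)$, and every $\zeta_j$ is $O_*(1)$. Also $s\le4R+\sqrt{4RM}$, so $s/\sqrt M=O(1)$.

The matrix $(B+\tau)^{-j}$ differs from its cubic Taylor polynomial in $\tau$ by a matrix between $0$ and $C_j\tau^4B^{-j-4}$. So, up to $O_*(\tau^4)$, the quantities $y_1-s$, $\bar y_1-s$ and $y_j,\bar y_j$ $(j\ge2)$ of Lemma~\ref{l:step} are cubic polynomials in $\tau$. Their coefficients are linear in $e,T_2,T_3,\dots$ and the $\zeta$'s. The event $\tau|y_1-s|>1/2$ has probability $O(\tau^4)$. Off this event, \eqref{eq:step} gives
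\[
T_j(B+\Xi)=T_j+j\tau\zeta_{j+1}+\tau^2Q_{j,2}+\tau^3Q_{j,3}+O_*(\tau^4).
\]
Here $Q_{j,l}$ is a universal polynomial in $e,T_2,T_3,\dots$ and the $\zeta$'s, of degree at most $l$ in the $\zeta$'s. The exceptional event in fact has probability $O(\tau^p)$ for every $p$, so it affects the expectations below by $O(\tau^4)$.

Expand $\Psi$ to third order and take expectations. The coefficient of $\tau$ vanishes because $\E\zeta_j=0$. By Lemma~\ref{l:quad}, the second and third mixed moments of the $\zeta$'s are polynomials with bounded coefficients in $T_2,T_3,\dots$ and $T_1/\sqrt M=(e+s)/\sqrt M$. Therefore the coefficients $f_2,f_3$ of $\tau^2,\tau^3$ are finite sums of derivatives of $\Psi$ times polynomials in $e,T_2,T_3,\dots$ with bounded coefficients. Since $T_j\le R^{j/2}$ on $\mathcal K_R$ for $j\ge2$, a fixed cutoff in the new variables turns them into test functions without changing their values.
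\end{proof}

\begin{lem}\label{l:compare}
Let $f$ range over a bounded family. There are constants $\tau_0,C>0$ with the following property. If two systems have the same $A_0$ and the same type of vectors, and all $\tau_i,\tau_j'\le\tau_0$, then for every $x\in\R$
\[
|\E f(A+x)-\E f(A'+x)|\le C\big(|p_2-p_2'|+|p_3-p_3'|+p_4+p_4'\big).
\]
\end{lem}

\begin{proof}
Take the two systems independent. Form $B_\theta$ by adding to $A_0+x$ each $\Xi_i$ with probability $\theta$ and each $\Xi_j'$ with probability $1-\theta$, independently. Let $B_\theta^{(i)}$ be $B_\theta$ with the term $\Xi_i$ omitted. The contribution of the index $i$ to $\frac d{d\theta}\E f(B_\theta)$ is
\[
\E f(B_\theta^{(i)}+\Xi_i)-\E f(B_\theta^{(i)})=\tau_i^2\E f_2(B_\theta^{(i)})+\tau_i^3\E f_3(B_\theta^{(i)})+O(\tau_i^4).
\]
Lemma~\ref{l:expand}, applied to $f_2$ and $f_3$, gives $\E f_l(B_\theta^{(i)})=\E f_l(B_\theta)+O(\tau_i^2)$. The primed indices contribute in the same way, with the opposite sign. Thus
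\[
\frac d{d\theta}\E f(B_\theta)=(p_2-p_2')\E f_2(B_\theta)+(p_3-p_3')\E f_3(B_\theta)+O(p_4+p_4').
\]
Integrate over $\theta\in[0,1]$.
\end{proof}

\subsection{Critical systems}

\begin{prop}\label{p:crit}
For every critical sequence of systems, $-\lmin(A)/\Lambda\Rightarrow F_1$.
\end{prop}

\begin{proof}
Normalize so that $\Lambda\to1$. Let $\alpha_j$ be the eigenvalues of $A_0^{-1}$, and put $\ell_0=q_3/q_2^3$. Criticality gives $\ell_0=o(1/q_2)$, $p_3=o(p_2)$ and $p_2=1/q_2+o(1)$. Since $\ell_0+p_3\to1$ and $q_2\le M\max_j\alpha_j^2$, it follows that
\begin{equation}\label{eq:crit}
q_2\to0,\qquad q_2p_2\to1,\qquad Mq_2\to\infty .
\end{equation}

\emph{Step 1: an a priori bound.} Fix $u\ge2$ and let $\hat A_0=A_0+u/q_2$. Because $\max_j\alpha_j/q_2\to0$,
\[
v:=s-T_1(\hat A_0)=u-u^2\ell_0q_2(1+o(1)),\qquad \frac1{T_2(\hat A_0)}=\frac1{q_2}+2u\ell_0+o(1).
\]
The system with $\hat A_0$ and $\hat\tau_i=\tau_i/(1+v\tau_i)$ has the same coefficients of $g_ig_i^*$ as the original one. It satisfies $\hat p_1=p_1-vp_2+u^2p_3+o(1)$ and $\hat p_2=p_2-2up_3+o(1)$. By \eqref{eq:crit},
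\[
\hat A=A+u/q_2+\hat p_1-p_1=A+u^2+o(1),\qquad \hat t=2u+o(1),\qquad \hat\Lambda\to1 .
\]
By Proposition~\ref{p:res}, for large $N$ and with probability at least $1-C_0u^{-1/2}$, we have $\hat A>0$, $|T_1(\hat A)-s|\le u+1$ and $T_2(\hat A)\le1$. Consequently
\begin{equation}\label{eq:apriori}
\PP\big(A+u^2+1\in\mathcal K_{u+3}\big)\ge1-C_0u^{-1/2}.
\end{equation}

\emph{Step 2: transfer.} Consider a second critical sequence with the same $A_0$, the same type of vectors, and $p_3'-p_3\to0$. Then $p_2-p_2'=t'-t\to0$ and $p_4,p_4'\to0$. We claim that for all $x\in\R$ and $\eta>0$,
\begin{equation}\label{eq:transfer}
\PP(A+x>0)\le\PP(A'+x+\eta>0)+o(1),
\end{equation}
and likewise with $A$ and $A'$ exchanged.

Take $u\ge2$ with $u^2>x+\eta$. Put $R=u+3$, $y=(u^2+1-x)^{-1}$ and $y'=(u^2+1-x-\eta)^{-1}>y$. Choose $k\ge3$ with $Ry^{k-2}<y'^k$. Choose $\Psi\in C_c^\infty(\R^k;[0,1])$ that equals $1$ on $[-R,R]\times\prod_{j=2}^k[0,Ry^{j-2}]$ and vanishes when its last argument is at least $y'^k$. If $A+x>0$ and the event in \eqref{eq:apriori} occurs, then $f(A+u^2+1)=1$. If $f(A'+u^2+1)>0$, then $A'+x+\eta>0$. So Lemma~\ref{l:compare} gives \eqref{eq:transfer} up to an error $C_0u^{-1/2}$, and $u$ is arbitrary.

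\emph{Step 3: flat systems.} Let $n=\lceil p_2^3/p_3^2\rceil$ and $\bar\tau=(nq_2)^{-1/2}$. By \eqref{eq:crit}, we have $n\to\infty$, $n\bar\tau^3=p_3+o(1)$ and $\bar\tau\le(1+o(1))p_3/p_2\to0$. So the system with the same $A_0$ and with $n$ parameters equal to $\bar\tau$ is critical, and it has $t=0$. We call it \emph{flat}. By Step 2, it suffices to prove the proposition for this flat system. For it,
\[
A=A_0+n\bar\tau-wZZ^*,\qquad w=\frac{\bar\tau}{1+s\bar\tau},\qquad Z=(g_1,\dots,g_n).
\]

\emph{Step 4: Gaussian vectors and scalar $A_0$.} If $A_0=\alpha^{-1}I$ in a flat system, then $\alpha\bar\tau=(Mn)^{-1/2}$. Substituting this gives
\[
A=w\big((\sqrt M+\sqrt n)^2-ZZ^*\big),\qquad \Lambda=w(\sqrt M+\sqrt n)(M^{-1/2}+n^{-1/2})^{1/3}.
\]
Here $M\to\infty$ by \eqref{eq:crit}. Lemma~\ref{l:cited}(a) and Step 3 prove the proposition for all critical Gaussian systems with scalar $A_0$.

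\emph{Step 5: Gaussian vectors and general $A_0$.} Take a flat system and fix $x$. By rotation invariance, we may assume that $A_0$ is diagonal. For large $N$ we have $A_0+x>0$. With $P=A_0+x+n\bar\tau$,
\[
A+x>0\iff w^{-1}-Z^*P^{-1}Z>0 .
\]
Consider the system in dimension $n$ with $\tilde A_0=\bar\tau^{-1}I$, with parameters $\tilde\tau_j=\alpha_j/(1+x\alpha_j)$ for $j\le M$, and with the rows of $Z$ as its vectors. It has $\tilde s=n\bar\tau$, and $w^{-1}=\bar\tau^{-1}+q_1$. Hence
\[
w^{-1}-Z^*P^{-1}Z=\tilde A+q_1-\tilde p_1,\qquad q_1-\tilde p_1=xq_2(1+o(1)).
\]
Since $\tilde q_2=1/q_2$ and $\tilde q_3=n\bar\tau^3$, we get $\tilde\Lambda=q_2(1+o(1))$. Moreover $\tilde t=q_2-\tilde p_2=O(q_3)=o(q_2^2)$, $\max_j\tilde\tau_j=o(q_2)$, and $\|\tilde A_0^{-1}\|/\tilde q_2=\bar\tau q_2=o(q_2)$. So this system is critical, and Step 4 gives $\PP(A+x>0)\to F_1(x)$.

\emph{Step 6: spherical vectors.} Write the vectors of the flat Gaussian system as $\sqrt{1+\nu_i}\,g_i$. Here $g_i$ is spherical, and $1+\nu_i\sim\chi_M^2/M$ is independent of $g_i$. Put $\kappa=s\bar\tau$. Since $s\le\sqrt{Mq_2}$, we have $\kappa\le\sqrt{M/n}$. Then $n\E(\kappa\nu_1)^4=O(1/n)$, so $\max_i|\kappa\nu_i|\le1/2$ with probability tending to one. On this event define
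\[
\tau_i'=h_s\big(w(1+\nu_i)\big)=\bar\tau+\bar\tau(1+\kappa)\frac{\nu_i}{1-\kappa\nu_i}.
\]
The matrix of the flat Gaussian system equals $A'+n\bar\tau-p_1'$, where $A'$ belongs to the spherical system with parameters $\tau_i'$. Put $\beta=\bar\tau(1+\kappa)\sqrt{n/M}$, so that $\beta\le(Mq_2)^{-1/2}+\bar\tau\to0$. From $\E\nu_i=0$ and $\E\nu_i^2=2/M$ we obtain
\[
\sum_i(\tau_i'-\bar\tau)=O_\PP(\beta),\qquad \sum_i(\tau_i'-\bar\tau)^2=O_\PP(\beta^2).
\]
Hence $\max_i\tau_i'\to0$ and $p_k'-n\bar\tau^k\to0$ for $k=1,2,3$, in probability. Conditionally on the $\nu_i$, Step 2 compares $A'$ with the flat spherical system. Averaging over the $\nu_i$ and using Step 5 finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:given}]
Take $A_0=NL(\Sigma^{-1}-c)$ and $\tau_i=h_s(w_i)=b_i/s$. The eigenvalues of $A_0^{-1}$ are $sa_j/\|a\|_1$. Therefore
\[
q_1=s,\quad t=0,\quad p_1=NLc,\quad \Lambda=\vartheta\sqrt{p_2},\quad p_1+sp_2=\sqrt{p_2}\,(\|a\|_2+\|b\|_2),
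\]
and \eqref{eq:lind} says that the sequence is critical. Fix $x$, and put $\eps=x\Delta/L=x\Lambda/(p_1+sp_2)$. Since $p_1\ge p_2/\max_i\tau_i$,
\[
|\eps|(1+s\tau_i)\le|x|\Lambda\max_j\tau_j/p_2=o(\Lambda^2/p_2),
\]
and $\Lambda^2/p_2\to0$ by \eqref{eq:crit}. The parameters $\tau_i'=h_s(w_i/(1+\eps))=\tau_i/(1+\eps(1+s\tau_i))$ therefore satisfy
\[
p_1-p_1'=x\Lambda(1+o(1)),\qquad p_2-p_2'=o(\Lambda^2),\qquad p_3'=p_3(1+o(1)).
\]
So they also form a critical sequence. Finally, $\lambda_1<L+x\Delta$ if and only if
\[
NL\Sigma^{-1}-\sum_i\frac{w_i}{1+\eps}g_ig_i^*=A'+p_1-p_1'>0 .
\]
By Proposition~\ref{p:crit}, the probability of this event tends to $F_1(x)$.
\end{proof}

\section{Proof of Theorem~\ref{t:tight}}\label{sec:tight}

From now on Condition~\ref{c:Sigma} is in force. For fixed $x\in\R$, put
\[
\eps=\frac x{\gamma\lambda_+N^{2/3}}=\frac{x\Lambda_*}{Nh_*^2},\qquad
H_x=N\lambda_+\Sigma^{-1}-\sum_i\frac{w_i}{1+\eps}g_ig_i^* .
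\]
Then $\hl<x$ if and only if $H_x>0$. Since $H_0=N\Sigma^{-1/2}(\lambda_+-\mathcal W)\Sigma^{-1/2}$, we have $\lmin(H_0)=N(\lambda_+-\lambda_1)/\sigma$ for some $\sigma\in[\sigma_M,\sigma_1]$. So $\hl$ is tight if and only if $\lmin(H_0)=O_\PP(N^{1/3})$.

Given the weights and a number $s>0$ with $s\max_iw_i<1+\eps$, consider the system with matrix $A_0(s)$ and parameters $\tau_i=h_s(w_i/(1+\eps))$. It satisfies
\begin{equation}\label{eq:dict}
H_x=A+\Phi,\qquad \Phi:=\omega(s)-p_1,\qquad t=\omega'(s)-p_2,\qquad \Lambda^3=p_3-\tfrac12\omega''(s).
\end{equation}

\subsection{Expansion near $s_*$}

\begin{lem}\label{l:near}
Let the weights be deterministic, and suppose that for some constant $D$
\begin{equation}\label{eq:HD}
\max_iw_i\le w_*+DN^{-1/3},\quad \Big|\sum_i\psi_N(w_i)\Big|\le DN^{1/3},\quad \sum_i\psi_N(w_i)^2\le DN^{2/3}.
\end{equation}
Take $s=s_*-u/\Lambda_*$ in \eqref{eq:dict}, where $x$ and $u\ge0$ stay in bounded sets.
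\begin{itemize}
\item[(a)] There are constants $u_0\ge2$ and $C$, depending only on $D$ and Condition~\ref{c:Sigma}, such that for $u\ge u_0$ and large $N$, uniformly in the weights,
\[
|\Phi/\Lambda_*-x+u^2|\le Cu,\qquad u\le t/\Lambda_*^2\le3u,\qquad 1/2\le\Lambda/\Lambda_*\le2 .
\]
\item[(b)] Suppose also that $\max_i|\psi(w_i)|=o(N^{1/3})$, and put $S_k=\Lambda_*^{-k}\sum_i(\hat h(w_i)-h_*)^k$. Then $\max_i\tau_i=o(\Lambda_*)$ and
\[
\Phi/\Lambda_*=x-u^2-S_1+uS_2+o(1),\qquad t/\Lambda_*^2=2u-S_2+o(1),\qquad \Lambda/\Lambda_*\to1 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $d=u/\Lambda_*$, $h_i=\hat h(w_i)$ and $\varphi(h)=h/(1+\eps+(d+\eps s_*)h)$. Then $\tau_i=\varphi(h_i)$ whenever $\psi(w_i)\le N^{1/3}$. By \eqref{eq:hpsi},
\[
\varphi(h_*)=h_*-(\eps+d)h_*^2+d^2h_*^3+o(N^{-2/3}).
\]
Expanding $\omega$ around $s_*$ with Lemma~\ref{l:omega}, we get
\begin{equation}\label{eq:flat}
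\begin{gathered}
\omega(s)-N\varphi(h_*)=\Lambda_*(x-u^2+o(1)),\qquad \omega'(s)-N\varphi(h_*)^2=\Lambda_*^2(2u+o(1)),\\
N\varphi(h_*)^3-\tfrac12\omega''(s)=\Lambda_*^3(1+o(1)).
\end{gathered}
\end{equation}
Taylor's formula gives points $h_{i,k}$ between $h_*$ and $h_i$ such that
\begin{equation}\label{eq:taylor}
\sum_i\varphi(h_i)^k-N\varphi(h_*)^k=(\varphi^k)'(h_*)\sum_i(h_i-h_*)+\frac12\sum_i(\varphi^k)''(h_{i,k})(h_i-h_*)^2 .
\end{equation}

(a) On $[0,\infty)$ we have $|(\varphi^k)''|\le Cd^{2-k}$ for $k=1,2,3$. So \eqref{eq:taylor} is $O(N^{1/3}+u^{2-k}N^{k/3})$. At most $D$ indices have $\psi(w_i)>N^{1/3}$. For these, $1/\tau_i=(1+\eps)/w_i-s_*+d\ge d/2$ if $u_0$ is large enough, and $\varphi(h_i)\le2/d$. Hence $p_k=N\varphi(h_*)^k+O(u^{2-k}\Lambda_*^k)$ for large $N$. Combine this with \eqref{eq:flat} and enlarge $u_0$.

(b) Now $\tau_i=\varphi(h_i)$ for all $i$, and $\max_ih_i=o(N^{1/3})$. On the relevant range,
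\[
\varphi'=1+o(1),\quad \varphi''=-2d+o(N^{-1/3}),\quad (\varphi^2)''=2+o(1),\quad (\varphi^3)''=o(N^{1/3}).
\]
So for $k=1,2,3$, the quantity \eqref{eq:taylor} equals $\Lambda_*(S_1-uS_2+o(1))$, $\Lambda_*^2(S_2+o(1))$ and $o(\Lambda_*^3)$, respectively. Combine this with \eqref{eq:flat}.
\end{proof}

\subsection{Tightness forces concentration of the radii}

Under Condition~\ref{c:iid}, we may write $w_i=Q(U_i)$, where $Q$ is the nondecreasing quantile function and the $U_i$ are independent and uniform on $(0,1)$. Put $\bar w=Q(1-1/N)$. Let $v,v_1,\dots,v_N$ be i.i.d.\ with the law of $Q(U_1)$ given $U_1\le1-1/N$. Then $v\le\bar w$. The laws of $v$ and $w_1$ are within $1/N$ in total variation, and $|\psi_N|\le N^{1/3}$. So \eqref{eq:O} holds for $w_1$ if and only if it holds for $v$.

\begin{prop}\label{p:conc}
If $\hl$ is tight, then \eqref{eq:O} holds.
\end{prop}

\begin{proof}
Fix the absolute constants $K=(100C_0)^2$, $C_1=288K^2$ and $k=\lceil40C_1^3\rceil$.

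\emph{Step 1: two auxiliary samples.} Let $\mu'\le\mu''$ be the values of $\lmin(H_0)$ for the weights
\[
w'=(\bar w,\dots,\bar w,v_{k+1},\dots,v_N),\qquad w''=(0,\dots,0,v_{k+1},\dots,v_N).
\]
We claim that both are $O_\PP(N^{1/3})$. Let $J$ be the number of $i$ with $U_i>1-1/N$. The events $\{J=k\}$ and $\{J=0\}$ have probabilities bounded away from zero, so $\hl$ remains tight after conditioning on either of them.

Given $J=k$, the sample can be coupled to dominate $w'$ up to a permutation. Thus $\lambda_1(w')\le\lambda_++O_\PP(N^{-2/3})$. Given $J=0$, the sample has the law of $(v_1,\dots,v_N)$. Delete $k$ of its columns, chosen uniformly at random. In conditional expectation, this lowers the Rayleigh quotient of a top eigenvector by the fraction $k/N$. By exchangeability and Markov's inequality, $\lambda_1(w'')\ge\lambda_+-O_\PP(N^{-2/3})$. Since $\lambda_1(w'')\le\lambda_1(w')$, the claim follows.

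\emph{Step 2: a deterministic choice of $s$.} For $0<s<1/\bar w$, let $p_j,t,\Lambda$ be as in \eqref{eq:dict} for the sample $w'$ and $x=0$. Put $\bar t=\E t$ and $\bar\Lambda=(\E\Lambda^3)^{1/3}$. By Lemma~\ref{l:omega}, $\liminf_{s\downarrow0}\bar t/\bar\Lambda^2\ge N^{1/3}/C$. If $\bar w>0$, then $\bar t\to-\infty$ as $s\uparrow1/\bar w$. So for large $N$ there is a smallest $s\in(0,1/\bar w)$ at which $\bar t=3K\bar\Lambda^2$ or $s=s_*+\delta$. Call it $s_0$, and evaluate all quantities there. In either case $\bar t\ge3K\bar\Lambda^2$.

Put $h=h_{s_0}(v)$ and $\bar h=h_{s_0}(\bar w)$, so that $h\le\bar h\le k^{-1/3}\bar\Lambda$. Then $\Var p_2\le k^{-1/3}\bar\Lambda^4$ and $\Var p_3\le\bar\Lambda^6/k$. So with probability at least $0.98$ we have $|t-\bar t|\le\bar\Lambda^2$ and $|\Lambda^3-\bar\Lambda^3|\le\bar\Lambda^3/2$, and therefore $t\ge K\Lambda^2$. Passing from $w'$ to $w''$ increases $t$ and decreases $\Lambda$.

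Apply Proposition~\ref{p:res} to both samples, conditionally on the $v_i$, and use Step 1. We obtain a constant $D$ and an event of probability at least $0.8$ on which $p_2\le\omega'(s_0)$ and
\begin{equation}\label{eq:event}
|\mu'|,|\mu''|\le DN^{1/3},\qquad 0<\mu'-\omega(s_0)+p_1\le\frac{32\bar t^2}{\bar\Lambda^3},\qquad \mu''>\omega(s_0)-p_1+k\bar h .
\end{equation}

Suppose $s_0=s_*+\delta$. On this event, $p_1\le\sqrt{Np_2}\le\sqrt{N\omega'(s_*)}=\omega(s_*)$. Then $\mu'\ge\omega(s_*+\delta)-\omega(s_*)\ge N/C$, which contradicts \eqref{eq:event}. Hence $\bar t=3K\bar\Lambda^2$, and $32\bar t^2/\bar\Lambda^3=C_1\bar\Lambda$.

Next, $\bar\Lambda^2\le\omega'(s_0)\le CN/s_0^2$. So \eqref{eq:event} and Lemma~\ref{l:omega} give
\[
-DN^{1/3}\le\omega(s_0)+C_1\bar\Lambda\le CN-(M-C\sqrt N)/s_0 .
\]
Thus $s_0\asymp1$. It follows that $\omega'(s_0)\asymp-\omega''(s_0)\asymp N$. Since $\bar t>0$, it also follows that $m:=\E h=O(1)$.

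\emph{Step 3: the bound $\bar\Lambda=O(N^{1/3})$.} Put $\ell=C_1\bar\Lambda+2DN^{1/3}$ and $V=\Var p_1=(N-k)\Var h$. By \eqref{eq:event}, we have $k\bar h\le\ell$, and $p_1$ lies in a deterministic interval of length $\ell$ with probability at least $0.8$. If $V>0$, the Berry-Esseen theorem and the bound $|h-m|\le\bar h$ give
\[
0.8\le\frac\ell{\sqrt{2\pi V}}+\frac{2\bar h}{\sqrt V}.
\]
So $V\le\ell^2$ in every case. Using $h^3\le4m^3+4\bar h(h-m)^2$, we obtain
\[
\bar\Lambda^3\le O(N)+k\bar h^3+4\bar hV\le O(N)+\frac{5\ell^3}k\le O(N)+\frac{20C_1^3}k\bar\Lambda^3 .
\]
The last coefficient is at most $1/2$, so $\bar\Lambda=O(N^{1/3})$. Consequently
\begin{equation}\label{eq:moments}
\begin{gathered}
\bar h=O(N^{1/3}),\qquad \Var h=O(N^{-1/3}),\qquad \E h^3=O(1),\\
\omega(s_0)=Nm+O(N^{1/3}),\qquad \omega'(s_0)=N\E h^2+O(N^{2/3})=Nm^2+O(N^{2/3}).
\end{gathered}
\end{equation}
The estimate for $\omega(s_0)$ follows from \eqref{eq:event} and Chebyshev's inequality for $p_1$. The estimate for $\omega'(s_0)$ follows from $\bar t=3K\bar\Lambda^2$.

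\emph{Step 4: from $s_0$ to $s_*$.} The function $\sqrt{\omega'/N}-\omega/N$ vanishes at $s_*$, and its derivative is at most $-1/C$ on $(0,s_*+\delta]$. By \eqref{eq:moments}, its value at $s_0$ is $O(N^{-1/3})$. Therefore $d:=s_*-s_0=O(N^{-1/3})$, and $m=h_*+O(N^{-1/3})$. We now have
\[
\hat h(v)=h+dh^2+O(N^{-2/3}h^3).
\]
Indeed, if $h\le\eta N^{1/3}$ for a small constant $\eta$, this is the expansion of $h_{s_*}(v)=h/(1-dh)$. Otherwise every term is $O(N^{1/3})$, while $N^{-2/3}h^3\ge\eta^3N^{1/3}$. By \eqref{eq:moments},
\begin{gather*}
N\E\hat h(v)=\omega(s_0)+d\,\omega'(s_0)+O(N^{1/3})=\omega(s_*)+O(N^{1/3})=Nh_*+O(N^{1/3}),\\
\E(\hat h(v)-h_*)^2\le2\E(h-h_*)^2+CN^{-2/3}\E h^4=O(N^{-1/3}).
\end{gather*}
Since $\hat h-h_*=h_*w_*\psi_N$, this is \eqref{eq:O} for $v$.
\end{proof}

\subsection{The effect of one large radius}

Put $\eta_N(y)=1\wedge N\PP(w_1\ge w_*+yN^{-1/3})$ and $\kappa_N=s_*^2\Lambda_*N^{-1/3}\asymp1$. Let $z_1$ be a standard normal variable.

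\begin{prop}\label{p:spike}
Assume \eqref{eq:O}. There are constants $C$ and $x_0$ such that, for all fixed $x\ge x_0$ and $y\in\R$,
\[
\PP(\hl\ge x)\ge\frac{\eta_N(y)}{24}\,\PP\Big(z_1^2\ge1+(x+C)\big(\sqrt x+C-\kappa_Ny\big)_+\Big)-o(1).
\]
\end{prop}

\begin{proof}
Consider the event that exactly one $U_i$ exceeds $1-1/N$, and that this $U_i$ also exceeds $1-\eta_N(y)/N$. It has probability at least $\eta_N(y)/3$. Condition on it and relabel the sample. Then $w_1\ge w_*+yN^{-1/3}$, and the other weights have the law of $v_2,\dots,v_N$.

Replacing each $v_i$ by $v_i\wedge w_*$ does not increase $\lambda_1$ and leaves $\psi_N(v_i)$ unchanged. By \eqref{eq:O}, there is a constant $D$ such that $(0,v_2\wedge w_*,\dots,v_N\wedge w_*)$ satisfies \eqref{eq:HD} with probability at least $1/2$. Fix such weights, and let $H_x$ denote the matrix built from them.

We use Lemma~\ref{l:near}(a) and Proposition~\ref{p:res} at two values of $u$. At a large constant $u$ that does not depend on $x$, they give $\lmin(H_x)\le\Lambda_*(x+C)$ with probability at least $3/4$. Next, $\Phi$ is continuous in $u$, so for large $x$ it vanishes at some $u=\sqrt x+O(1)$. There $H_x=A$, and the conclusion of Proposition~\ref{p:res} again holds with probability at least $3/4$. So with probability at least $1/2$, we have $H_x>0$, and $G=\Lambda_*H_x^{-1}$ satisfies
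\[
|\Tr G-\Lambda_*s_*+\sqrt x|\le C,\qquad \Tr G^2\le1,\qquad \|G\|\ge1/(x+C).
\]

Fix such a $G$ and restore the first column. Then $\hl\ge x$ as soon as $g_1^*Gg_1\ge\Lambda_*(1+\eps)/w_1$. The right side is at most $\Lambda_*s_*-\kappa_Ny+o(1)$. Write $g_1=\sqrt Mz/\|z\|_2$ with $z$ Gaussian. Since $\Tr G=O(N^{1/3})$ and $M/\|z\|_2^2=1+O_\PP(N^{-1/2})$, we have $g_1^*Gg_1=z^*Gz+o_\PP(1)$, uniformly in $G$.

In an eigenbasis of $G$,
\[
z^*Gz=\Tr G+\|G\|(z_1^2-1)+R,
\]
where $R$ is centered, independent of $z_1$, and has variance at most $2$. So $\PP(R\ge-2)\ge1/2$. On $\{R\ge-2\}$, and up to an event of probability $o(1)$, it is enough that $\|G\|(z_1^2-1)\ge\sqrt x+C+3-\kappa_Ny$. Multiplying the probabilities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tight}]
Suppose that $\hl$ is tight. Proposition~\ref{p:conc} gives \eqref{eq:O}. Given $x\ge x_0$, choose $y$ such that $\kappa_Ny\ge\sqrt x+C$ for all large $N$. Proposition~\ref{p:spike} then gives
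\[
\limsup_N\eta_N(y)\le\frac{24}{\PP(z_1^2\ge1)}\limsup_N\PP(\hl\ge x).
\]
Letting $x\to\infty$ proves \eqref{eq:super}.

Conversely, assume \eqref{eq:O} and \eqref{eq:super}. For $D$ and $N$ large, \eqref{eq:HD} holds with probability as close to one as we wish. On that event, apply Lemma~\ref{l:near}(a) with $x=0$ and Proposition~\ref{p:res}. For any fixed $u\ge u_0$, they give $|\lmin(H_0)|\le Cu^2\Lambda_*$ with conditional probability at least $1-2C_0u^{-1/2}$. Hence $\hl$ is tight.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{sec:univ}

We first identify the limit when the critical window contains no weight. For radii concentrated at a polynomial rate, a limit of this form was obtained in \cite{MYZ}. Put
\[
Y_i=\frac{\hat h(w_i)-h_*}{\Lambda_*}=\frac{\gamma w_*}\bc N^{-1/3}\psi_N(w_i).
\]

\begin{prop}\label{p:conv}
Suppose that $N\PP(|Y_1|>\eta)\to0$ for every $\eta>0$, that $N\E Y_1\to\mathsf m\in\R$, and that $N\E Y_1^2\to\mathsf v<\infty$. Then $\hl$ converges in law to the convolution of $F_1$ with $N(\mathsf m-\mathsf v^2/4,\mathsf v)$.
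\end{prop}

\begin{proof}
The $Y_i$ are uniformly bounded, so the hypotheses give $N\E|Y_1|^3\to0$. Therefore $S_1=\sum_iY_i\Rightarrow N(\mathsf m,\mathsf v)$, and $S_2=\sum_iY_i^2\to\mathsf v$ in probability. Also $\max_i|\psi(w_i)|=o_\PP(N^{1/3})$.

Consider any deterministic weights that satisfy the hypotheses of Lemma~\ref{l:near}(b), and take $u=S_2/2$. Then $t=o(\Lambda^2)$. By Lemma~\ref{l:omega}, $\|A_0^{-1}\|/q_2=O(1)$. So the systems in \eqref{eq:dict} are critical, and $\Phi/\Lambda=x-S_1+S_2^2/4+o(1)$. Proposition~\ref{p:crit} gives
\[
\PP(\hl<x)=F_1\big(x-S_1+S_2^2/4\big)+o(1).
\]
This holds along every such sequence of weights. For the random weights it therefore holds conditionally, with an error $o_\PP(1)$. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(iii)$\Rightarrow$(i). By Markov's inequality, Proposition~\ref{p:conv} applies with $\mathsf m=\mathsf v=0$.

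(i)$\Rightarrow$(iii). The sequence $\hl$ is tight, so \eqref{eq:O} holds. Fix $y<0$. By Proposition~\ref{p:spike} and the tail of the normal law,
\[
\limsup_N\eta_N(y)\le(1-F_1(x))\exp\big(\tfrac12x^{3/2}+O(x)\big)\qquad\text{as }x\to\infty .
\]
By Lemma~\ref{l:cited}(b), the right side tends to zero, because $1/2<2/3$. So $N\PP(w_1\ge w_*+yN^{-1/3})\to0$ for every $y$. It follows that $N\PP(|Y_1|>\eta)\to0$ for every $\eta>0$.

By \eqref{eq:O}, every subsequence has a further subsequence along which $N\E Y_1\to\mathsf m$ and $N\E Y_1^2\to\mathsf v$, for some finite $\mathsf m$ and $\mathsf v$. By Proposition~\ref{p:conv}, $F_1$ equals its convolution with $N(\mathsf m-\mathsf v^2/4,\mathsf v)$. Since $F_1$ has finite variance, comparing variances gives $\mathsf v=0$, and comparing means gives $\mathsf m=0$. This proves (iii).

(ii)$\Leftrightarrow$(iii). Each of the two statements implies $N\PP(w_1\ge w_*)\to0$, so infinite values of $\psi(w_i)$ may be replaced by $0$. Apply Lemma~\ref{l:cited}(c) to the variables $N^{-1/3}\psi(w_i)$. Its first condition follows from (iii) by Markov's inequality. Under that first condition, its other two conditions are equivalent to (iii).
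\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\Gamma(w_1)$ be the random variable inside the expectation in \eqref{eq:single}. For $w<w_*$,
\[
\psi(w)=\frac{w-1}{w_*-1}+\frac{(w-1)^2}{(w_*-1)(w_*-w)} .
\]
Treating the cases $\psi(w)\le N^{1/3}$ and $\psi(w)>N^{1/3}$ separately, we find that for large $N$, uniformly in $w\ge0$,
\[
0\le\psi_N(w)-\frac{w\wedge w_*-1}{w_*-1}\asymp\Gamma(w),\qquad \psi_N(w)^2\le CN^{1/3}\Gamma(w).
\]
So \eqref{eq:single} is equivalent to the first condition in (iii), and it implies the second.
\end{proof}

\appendix
\renewcommand{\thesection}{\Roman{section}}
\section{Proofs of the lemmas in Section~\ref{sec:pre}}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:quad}]
Let $z$ be Gaussian. After diagonalizing $B$, the variable $z^*Bz-\Tr B$ is a linear combination of the independent variables $z_j^2-1$, and the moment bound follows from Rosenthal's inequality. Wick's formula gives the two identities, with $c_2=2$ and $c_3=8$.

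For the spherical case, write $z=\sqrt r\,g$, where $r\sim\chi_M^2/M$ is independent of $g$. Then $\zeta(B)=\E[z^*Bz-\Tr B\mid g]$, so the first two claims follow from Jensen's inequality. Also $z^*B^\circ z=r\zeta(B)$ and $\Tr B^\circ=0$. This gives the identities, with $c_2=2/\E r^2$ and $c_3=8/\E r^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Put $w=\tau/(1+s\tau)$ and $G=(B+\tau)^{-1}$. Then $1-wy_1=(1-\tau(y_1-s))/(1+s\tau)>0$. So $B+\Xi>0$, and the Sherman-Morrison formula gives
\[
(B+\Xi)^{-1}=G+\tau\rho\,Ggg^*G .
\]
Expand the $j$th power and take the trace. A word with $l\ge1$ rank-one factors contributes $(\tau\rho)^l\prod_{i=1}^ly_{m_i+2}$, where $m_i\ge0$ and $m_1+\dots+m_l=j-l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cs}]
The norms $\|a\|_1$ and $\|b\|_1$ increase continuously from $0$ to $\infty$ in $c$ and $s$, respectively. So the solutions of $\|a\|_1=\|b\|_1$ are parametrized by the common value $\Theta\in(0,\infty)$. Since $c\,\partial_ca_j=a_j+a_j^2$, the Cauchy-Schwarz inequality gives
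\[
c\,\partial_c\log\frac{\|a\|_2}{\|a\|_1}=\frac{\|a\|_3^3}{\|a\|_2^2}-\frac{\|a\|_2^2}{\|a\|_1}\ge0 ,
\]
and the same holds for $b$. The two ratios of norms lie in $[(M\vee N)^{-1/2},1]$. Hence
\[
\frac{\|a\|_2\|b\|_2}\Theta=\Theta\,\frac{\|a\|_2}{\|a\|_1}\,\frac{\|b\|_2}{\|b\|_1}
\]
increases strictly and continuously from $0$ to $\infty$, and it takes the value $1$ exactly once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:omega}]
Put $a_j=\bc\sigma_j/(1-\bc\sigma_j)$. From $\sum_ja_j^2=N$ we get $a_1\ge\sqrt{N/M}$. With Condition~\ref{c:Sigma}, this shows that $\bc\asymp1$ and that every $a_j\asymp1$. Since $h_*=1+N^{-1}\sum_ja_j$, the first claim follows.

Differentiating $T_1(A_0(s))=s$ twice gives the formulas for $\omega'$ and $\omega''$. The inequality $s\ge M/(N\lambda_+/\sigma_M-\omega(s))$ gives the upper bound on $\omega$. The inverse of $N\lambda_+\Sigma^{-1}-Nh_*$ has eigenvalues $a_j/(Nh_*)$, and their sum is $s_*$. This gives \eqref{eq:star}.

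Put $\omega_1=N\lambda_+(\bc+1/\sigma_1)/2$, so that $\omega_1-\omega(s_*)\asymp N$. Since $\omega$ is concave and $\omega'(s_*)\asymp N$, there is a constant $\delta>0$ with $\omega(s_*+\delta)\le\omega_1$. For $s\le s_*+\delta$, the eigenvalues of $A_0(s)$ are at least $N/C$ and differ from each other by $O(N)$. So they are comparable, and since their reciprocals sum to $s$, they are of order $N/s$. Thus $q_k\asymp s^kN^{1-k}$. The remaining bounds follow, the last one from $\omega'''=12q_3^2/q_2^5-6q_4/q_2^4$.
\end{proof}

\end{document}
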